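\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\rend}{\hfill $\maltese$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Continuation past ReLU]{Continuation past ReLU \& the origin of spurious minima in a model shallow network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arjevani and Field reach spurious minima of a ReLU network with $k$ neurons along paths of critical points that start at a linear network and pass through leaky ReLU networks. We ask where these paths go next. The family of activations continues to the absolute value, for which every signed permutation of the target is a global minimum. For large $k$, we show that the spurious minima of types A, I and II are joined to such global minima by paths of non-degenerate local minima. Among all the minima that approximate the target neurons up to sign, asymptotically half arise in this way. The others are obstructed by an orientation, and the obstruction disappears when the proportion of reversed neurons exceeds $0.552\ldots$.

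We also remove the singularity of the family at the linear network, and disprove the conjecture that every critical point of diagonal isotropy can be reached from there. It fails, at a spurious minimum, for a set of $k$ of density $0.134\ldots$.
\end{abstract}

\maketitle

\section{Introduction}

A non-convex loss can have local minima far from any global minimum, and it is seldom clear why they are there. The student-teacher problem for two-layer ReLU networks with Gaussian inputs is a good place to look for a reason. Safran \& Shamir~\cite{SS} gave a computer-assisted proof that it has spurious minima. Arjevani \& Field~\cite{AF1} constructed three families of them, types A, I and II, as power series in $1/\sqrt{k}$. Later papers treat their Hessians, further families and over-parametrization~\cite{AF2,AF3,AF4,Ar}. In the families of~\cite{AF1,AF3}, each neuron is close to a target neuron or to its negative, and the number $p$ of reversed neurons satisfies $p\le 3$ or $p\ge k-2$. Huang, Loureiro \& Sarao Mannelli~\cite{HLS} study other values of $p$ by imposing a block-symmetric ansatz and solving the resulting equations numerically.

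A distinctive feature of~\cite{AF1} is a family of losses $\FF_\lambda$ joining a linear network ($\lambda=0$) to the ReLU network ($\lambda=1$). Spurious minima appear as the end points of paths of critical points, whose initial points solve the \emph{consistency equations}. But the family does not stop at ReLU. It continues to $\lambda=2$, where the activation is $|t|$ and reversing a neuron costs nothing. This suggests a question that we have not seen considered.

\begin{quote}
\emph{If a spurious minimum is followed past ReLU, does it become a global minimum?}
\end{quote}

We answer this, for large $k$, for the minima that approximate the target neurons up to sign. No symmetry is assumed. In more detail,
\begin{itemize}
\item[---] The minima of types A, I and II become global minima, and remain non-degenerate local minima all the way.
\item[---] Most sign patterns carry two minima, of opposite orientation, and only one of them survives to $\lambda=2$. We find the proportion of reversed neurons above which orientation ceases to be an obstruction.
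\item[---] The consistency equations are Lagrange multiplier equations. This provides the desingularization at $\lambda=0$ sought in~\cite[\S 4.5]{AF1}.
\item[---] Paths can fold at values $\lambda\in(0,1)$. This answers the last question of~\cite[\S 9.2]{AF1} and disproves the conjecture of~\cite[\S 6.1]{AF1}.
\end{itemize}

The closest earlier study of the leak as a bifurcation parameter is by Liu~\cite{Liu}, and concerns branches issuing from the global minimum. Splitting ReLU into its linear and absolute value parts is a familiar device, see Zhou, Ge \& Jin~\cite{ZGJ}. For the removal of spurious minima by skip connections, see Zimmermann \emph{et al.}~\cite{ZBGL}.

\subsection{The leaky student-teacher model}
There are $k$ inputs and $k$ neurons. The target neurons are the standard basis vectors $e_1,\ldots,e_k$, and the student neurons are the rows $w^i$ of a matrix $W\in M(k,k)$. If $\theta$ is the angle between $w$ and $v$, put
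\[
f_\lambda(w,v)=\frac{\lambda\|w\|\|v\|}{2\pi}(\sin\theta-\theta\cos\theta)+\frac{\ip{w}{v}}{2},
\]
\[
\FF_\lambda(W)=\frac12\sum_{i,j}f_\lambda(w^i,w^j)-\sum_{i,j}f_\lambda(w^i,e_j)+\frac12\sum_{i,j}f_\lambda(e_i,e_j).
\]
For the activation $\max(t,\kappa t)$ and standard Gaussian inputs, half the expected squared error is $(1+\kappa^2)\FF_\lambda$, where $\lambda=(1-\kappa)^2/(1+\kappa^2)$. The computation in~\cite[\S 4.2]{AF1} applies to all $\kappa\in[-1,1]$, and so to all $\lambda\in[0,2]$. The function $\FF_\lambda$ is $C^2$ where no row vanishes~\cite[\S 4.4]{AF1}. It is invariant under $S_k\times S_k$, acting by row and column permutations. For $G\subset S_k$, write $\Delta G=\{(g,g)\mid g\in G\}$.

\subsection{Aligned matrices and orientation}
Let $\delta>0$ be a small absolute constant, to be fixed in Proposition~\ref{prop:apriori}. For $\eps\in\{\pm1\}^k$, put $V_\eps=\mathrm{diag}(\eps)$ and let $p$ be the number of negative signs. Each $V_\eps$ is a global minimum of $\FF_2$. We call $W$ \emph{aligned}, with sign pattern $\eps$, if
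\[
\|w^i-\eps_ie_i\|\le\delta\quad\text{for all } i.
\]
Everything we prove also applies to row permutations of aligned matrices. An aligned matrix is \emph{positive} or \emph{negative} according to the sign of $\det(V_\eps W)$. Both signs occur for large $k$, since the condition is imposed row by row. For example, type A is close to $-I+\frac2k\mathbf{1}\mathbf{1}^T$, which is negative.

\subsection{Outline of paper and main results}
Five constants appear in the results. They are algebraic over $\mathbb{Q}(\pi)$ and are defined in Section~\ref{sec:model}:
\[
\alpha_-\approx0.4934,\quad \alpha_+\approx0.5066,\quad \alpha_c\approx0.5525,\qquad d_-\approx0.228,\quad d_+\approx0.134 .
\]

\subsubsection{Sections~\ref{sec:prelim}--\ref{sec:model}}
In Section~\ref{sec:prelim} we write the critical point equations in a form that is regular on all of $[0,2]$. In Section~\ref{sec:apriori} we show that an aligned critical point has isotropy $\Delta(S_p\times S_{k-p})$ and is governed by a $2\times2$ matrix. Section~\ref{sec:model} treats the limiting equations for this matrix.

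\subsubsection{Section~\ref{sec:folds}}
We find all aligned critical points for $\lambda\le 2-C/k$ (Theorem~\ref{thm:diagram}). There is one positive minimum when $p<p_+(k,\lambda)\sim\alpha_+k$, and one negative minimum when $p>p_-(k,\lambda)\sim\alpha_-k$. As $\lambda$ goes from $0$ to $1$, the thresholds $p_\pm$ increase by $d_\pm+o(1)$. Whenever one of them crosses an integer, a path folds (Theorem~\ref{thm:conj}).

\subsubsection{Section~\ref{sec:past}}
Here we answer the question above.

\smallskip
\noindent{\bf Theorem} (Theorem~\ref{thm:main}). \emph{Let $\gamma>0$, let $k$ be sufficiently large, and let $W$ be an aligned local minimum of the ReLU loss $\FF_1$. If $W$ is positive, or if $p\ge(\alpha_c+\gamma)k$, then a path of non-degenerate local minima of $\FF_\lambda$, $1\le\lambda\le2$, joins $W$ to $V_\eps$. If $W$ is negative and $p\le(\alpha_c-\gamma)k$, then no path of local minima starting at $W$ reaches $\lambda=2$.}
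\smallskip

We do not prove that every local minimum is aligned, and we give no explicit lower bound on $k$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation \& Conventions}
Throughout,
\[
A=\pi-2,\qquad B=4-\pi,\qquad s=1/\sqrt{k}.
\]
Thus $A+B=2$ and $A>1>B>0$. Matrices carry the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ is the operator norm. The diagonal and off-diagonal parts of $Z$ are $Z^d$ and $Z^o$. Rows are treated as vectors. The letter $C$ and the symbol $O$ involve constants independent of $k$, $\eps$ and $\lambda$, unless stated otherwise. For square matrices, define
\begin{align*}
\Phi(X)&=2XX^TX-BX,\\
Q_X(Z)&=\|ZX^T+XZ^T\|^2+\ip{(2XX^T-BI)Z}{Z}.
\end{align*}
Then $\Phi(X)-AI$ and $Q_X$ are half the gradient and half the Hessian of $\|XX^T-I\|^2+A\|X-I\|^2$.

If $X$ has singular values $t_i$, then $\Phi(X)$ has singular values $|\phi(t_i)|$, where $\phi(t)=2t^3-Bt$. We have $|\phi|<A$ on $[0,1)$, $\phi(1)=A$ and $\phi'(1)>0$. Writing $Z$ in singular bases of $X$, we find that the eigenvalues of $Q_X$ are
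\begin{equation}\label{eq:eig}
6t_i^2-B\quad\text{and}\quad 2(t_i^2\pm t_it_j+t_j^2)-B\ \ge\ \tfrac32\max(t_i,t_j)^2-B,\quad i<j.
\end{equation}
The eigenvector for $6t_i^2-B$ is the rank one matrix formed from the $i$th singular vectors. Note that $\frac32-B>0.6$.

\subsection{Desingularization of the family}
Put $q(t)=\sqrt{1-t^2}+t\arcsin t-1$. This function is even, $q(t)\ge t^2/2$, $q(t)=t^2/2+O(t^4)$ and $q(1)=A/2$. We have
\[
2\pi f_\lambda(w,v)=\lambda\|w\|\|v\|\big(1+q(\cos\theta)\big)+\tfrac\pi2(2-\lambda)\ip{w}{v}.
\]
Let $E=4\pi\FF_2$. It is unchanged when a row is reversed. Given $\eps$, set
\[
X=V_\eps W,\quad a=s\eps,\quad b=s\mathbf{1},\quad \tau=\ip{a}{b}=1-\frac{2p}{k},\quad \mu=\frac{\lambda}{\pi k(2-\lambda)}.
\]
As $\lambda$ increases from $0$ to $2$, $\mu$ increases from $0$ to $\infty$. For $\lambda>0$,
\begin{equation}\label{eq:penalty}
\frac{8\pi}{\lambda}\FF_\lambda(W)=E(X)+\mu^{-1}\|X^Ta-b\|^2 .
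\end{equation}
This is a quadratic penalty problem. Following the classical treatment of such problems~\cite{FM}, introduce a multiplier $\nu\in\real^k$ and consider
\begin{equation}\label{eq:sys}
\tfrac12\nabla E(X)+a\nu^T=0,\qquad \pi k(2-\lambda)(X^Ta-b)=\lambda\nu .
\end{equation}
The second equation says $X^Ta-b=\mu\nu$, read as $\nu=0$ when $\mu=\infty$. Define
\[
\HH(Z)=\tfrac12D^2E(X)(Z,Z)+\mu^{-1}\|Z^Ta\|^2 .
\]
When $\mu=0$, we omit the last term and restrict $\HH$ to $\{Z^Ta=0\}$.

\begin{lemma}\label{lem:desing}
Suppose no row of $W$ vanishes. For $\lambda>0$, \eqref{eq:sys} holds for some $\nu$ iff $W$ is a critical point of $\FF_\lambda$. For $\lambda=0$, it holds for some $\nu$ iff $W$ solves the consistency equations. If $\HH$ is non-degenerate, the solution has a locally unique $C^1$ continuation in $\lambda\in[0,2]$, along which the index of $\HH$ is locally constant.
\end{lemma}
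\begin{proof}
The first claim follows from \eqref{eq:penalty}. At $\lambda=0$, \eqref{eq:sys} says that the rows of $W$ sum to $\mathbf 1$ and that the rows of $\nabla E(W)=V_\eps\nabla E(X)$ are equal. These are the equations of~\cite[\S 6.2]{AF1}. The Jacobian of \eqref{eq:sys} in $(X,\nu)$ is invertible iff $\HH$ is non-degenerate, so the implicit function theorem applies. For small $\mu>0$, the penalty makes $\HH$ positive on the orthogonal complement of $\{Z^Ta=0\}$, and the Schur complement tends to the restricted form as $\mu\to0$. Hence the index is also locally constant at $\lambda=0$.
\end{proof}

From now on a \emph{critical point} is a solution of \eqref{eq:sys}, also when $\lambda=0$. It is a \emph{non-degenerate minimum} if $\HH$ is positive definite.

\section{Symmetry of aligned critical points}\label{sec:apriori}

\subsection{Gradient and Hessian}
Let $X=I+L$ have rows $x^i=e_i+l^i$ with $\|l^i\|\le\delta$. Put $r_i=\|x^i\|$ and $u^i=x^i/r_i$, and let $U=[u_{ij}]$ have rows $u^i$. Set
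\[
R=\sum_i(r_i-1),\qquad N=XX^T-I=L+XL^T,\qquad \varrho_{ij}=\ip{u^i}{u^j}.
\]
Let $\Theta$ have zero diagonal, off-diagonal entries $\arcsin\varrho_{ij}$, and rows $\Theta^i$. Then $E=2R^2+E_0$, where
\[
E_0=2\sum_{i\ne j}r_ir_jq(\varrho_{ij})+\sum_i\chi(x^i),\qquad
\chi(x)=A\|x\|^2+A-4\|x\|\sum_jq\Big(\frac{x_j}{\|x\|}\Big).
\]
If $u=x/\|x\|$, $v$ is a unit vector and $t=\ip{u}{v}$, the gradient and Hessian of $\|x\|q(t)$ in $x$ are
\begin{equation}\label{eq:kernel}
(\sqrt{1-t^2}-1)u+(\arcsin t)v,\qquad
\frac1{\|x\|}\Big((\sqrt{1-t^2}-1)P+\frac{Pvv^TP}{\sqrt{1-t^2}}\Big),
\end{equation}
where $P=I-uu^T$. The last fraction has norm $\sqrt{1-t^2}$.

Take $x=e_i+l$. The Hessian in \eqref{eq:kernel} is $-P+O(\|l\|)$ for $v=e_i$, and its sum over $v=e_j$, $j\ne i$, is $P+O(\|l\|)$, both in operator norm. Since $\nabla\chi(e_i)=0$,
\begin{equation}\label{eq:chi}
\tfrac12D^2\chi(e_i+l)=AI+O(\|l\|),\qquad \tfrac12\nabla\chi(e_i+l)=Al+O(\|l\|^2).
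\end{equation}
The first equation of \eqref{eq:sys} therefore takes the form
\begin{equation}\label{eq:G}
2RU+2\Theta X+AL+\mathcal{R}+a\nu^T=0,\qquad \|\mathcal{R}^i\|\le C(\|l^i\|^2+\|\Theta^i\|^2).
\end{equation}
The component of its $i$th row along $u^i$ is
\begin{equation}\label{eq:rad}
2R+2\sum_{j\ne i}r_jq(\varrho_{ij})+A(r_i-1)+a_i\ip{\nu}{u^i}=O(\|l^i\|^2).
\end{equation}

\begin{lemma}\label{lem:hess}
Suppose $\|L\|=O(1)$ and every row and column of $L$ has norm at most $\eta$, where $\eta$ is small. Then
\[
\tfrac12D^2E_0(X)(Z,Z)=Q_X(Z^o)+A\|Z^d\|^2+O(\eta)\|Z\|^2 .
\]
\end{lemma}
\begin{proof}
We have $\|N\|=O(1)$, and the rows of $N$ are $O(\eta)$. Since $r_i^2=1+N_{ii}$,
\[
2r_ir_jq(\varrho_{ij})=N_{ij}^2+N_{ij}^2\,\omega(N_{ij},N_{ii},N_{jj}),
\]
where $\omega$ is analytic and $\omega(0)=0$. Regard $\sum_{i\ne j}N_{ij}^2\omega$ as a function of $N$. Its partial derivatives are $O(\eta|N_{ij}|)$ off the diagonal and $O(\sum_jN_{ij}^2)$ on it, so its gradient is $O(\eta)$. Its second derivative in a symmetric direction $K$ is bounded by
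\[
C\sum_{i\ne j}\big(\eta K_{ij}^2+|N_{ij}K_{ij}K_{ii}|+N_{ij}^2K_{ii}^2\big)\le C\eta\|K\|^2 .
\]
By the chain rule and \eqref{eq:chi}, $\frac12D^2E_0(Z,Z)$ is within $O(\eta)\|Z\|^2$ of
\[
\|(ZX^T+XZ^T)^o\|^2+2\ip{N^oZ}{Z}+A\|Z\|^2 .
\]
Finally, each of $Z^dL^T$, $(Z^oX^T)^d$, $N^oZ^d$ and $N^dZ$ is $O(\eta)\|Z\|$.
\end{proof}

The remaining term of $E$ satisfies
\begin{equation}\label{eq:mass}
\tfrac12D^2(2R^2)(Z,Z)=2\ip{U}{Z}^2+O(|R|)\|Z\|^2 .
\end{equation}

\subsection{A priori estimates}
Below, $S_p\times S_{k-p}$ is the group of permutations that fix $\eps$.

\begin{prop}\label{prop:apriori}
There exists $\delta>0$ such that, for large $k$ and all $\lambda\in[0,2]$, every aligned critical point has the following properties.
\begin{enumerate}
\item The rows and columns of $L$ are $O(s)$, $\nu=O(1)$, and $R$ and the $r_i-1$ are $O(s^2)$. If $\nu=0$, then $X=I$.
\item $\|\Phi(X)-AI+a\nu^T\|=O(s)$.
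\item The isotropy group of $W$ is $\Delta(S_p\times S_{k-p})$.
\item The index of $\HH$ is at most $1$, and the isotropy group fixes the kernel of $\HH$ pointwise.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: a bound on $\|L\|$.} Put $H^2=\|N^o\|^2+\|L\|^2$ and $z=X^Ta$. Multiplying \eqref{eq:rad} by $r_i$ and summing gives
\begin{equation}\label{eq:euler}
(2k+2R+A)R=-\ip{\nu}{z}+O(H^2).
\end{equation}
Now pair \eqref{eq:G} with $L$. We have $\ip{U}{L}=R+\sum_i(1-u_{ii})$, and the sum lies in $[0,C\delta^2k]$. By \eqref{eq:euler},
\[
2R\ip{U}{L}=2R^2-\vartheta\ip{\nu}{z}+O(\delta^2H^2),\qquad 0\le\vartheta\le C\delta^2 .
\]
Next, $2\ip{\Theta X}{L}=\ip{\Theta}{N+LL^T}$. Here $\Theta_{ij}=(1+O(\delta))N_{ij}$ for $i\neq j$, $\|(LL^T)^o\|\le\|N^o\|+2\|L\|$, and $N^o\succeq-(1+\delta)^2I$. Hence
\[
2\ip{\Theta X}{L}\ge\|N^o\|^2-\|L\|^2-C\delta H^2 .
\]
Also $\ip{\mathcal R}{L}=O(\delta H^2)$, $\ip{a\nu^T}{L}=\ip{\nu}{z-a}$ and $\ip{\nu}{z}\ge\ip{\nu}{b}\ge-\|\nu\|$. Therefore
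\[
2R^2+(A-1-C\delta)H^2\le2\|\nu\| .
\]
As $A-1=\pi-3>0$, the coefficient is positive for small $\delta$. In particular, $\nu=0$ implies $X=I$.

To bound $\nu$, apply the transpose of \eqref{eq:G} to $a$. Since $\|X\|_{\rm op}^2\le C+H$ and $|a_i|=s$,
\[
\|\nu\|\le C(|R|+H)(1+H)^{1/2}+CsH^2 .
\]
For large $k$, the last two inequalities show that $R$, $H$ and $\nu$ are bounded, independently of $\delta$. Then \eqref{eq:euler} gives $R=O(s^2)$.

\emph{Step 2: convexity in all directions but one.} Let $\eta$ be $s$ plus the largest norm of a row or column of $L$. By \eqref{eq:rad} and $q(t)\ge t^2/2$, we have $\|\Theta^i\|^2\le C(\delta+s)$. Since $Le_i=Ne_i-Xl^i$, it follows that $\eta\le C\sqrt{\delta+s}$, which is as small as we please.

The rows of $N$ and $\Theta$ are $O(\eta)$, so \eqref{eq:rad} also gives $\|N^d\|=O(\eta)$. Each of $\Theta-N^o$, $\mathcal R$ and $RU$ is $O(\eta)$ as well. As $2NX+AL=\Phi(X)-AI$, equation \eqref{eq:G} becomes
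\begin{equation}\label{eq:approx}
\|\Phi(X)-AI+a\nu^T\|=O(\eta).
\end{equation}
The transpose of $AI-a\nu^T$ acts as the scalar $A$ on $a^\perp$. Hence at most one singular value of $X$ is less than $1-C\eta$.

Let $t$ be the least singular value, with unit singular vectors $Xv=tv'$, $X^Tv'=tv$. Put $J=v'v^T$ if $t<\frac12$, and $J=0$ otherwise. If $t<\frac12$, then $|v_i-tv'_i|\le\eta$ and $|v'_i-tv_i|\le\eta$, so all entries of $v$ and $v'$ are at most $2\eta$ in modulus. By \eqref{eq:eig} and Lemma~\ref{lem:hess},
\begin{equation}\label{eq:coercive}
\tfrac12D^2E_0(Z,Z)\ge\tfrac12\|Z\|^2-2\ip{Z^o}{J}^2 .
\end{equation}
This holds at $X$, and at every matrix within $O(\eta)$ of $X$ that satisfies the hypothesis of Lemma~\ref{lem:hess}. Call $Z$ \emph{thin} if it is supported on the union of two rows and two columns. For thin $Z$ we have $\ip{Z^o}{J}=O(\eta)\|Z\|$, so the right side of \eqref{eq:coercive} is at least $\frac13\|Z\|^2$. This fixes $\delta$.

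\emph{Step 3: rows and columns.} Let $X'$ be obtained from $X$ by replacing its $i$th row and column by those of $I$. Then $Z=X-X'$ is thin. By \eqref{eq:kernel}, the $i$th row and column of $\nabla E_0(X')$ vanish. Integrating the Hessian from $X'$ to $X$,
\[
\tfrac13\|Z\|^2\le\tfrac12\ip{\nabla E_0(X)}{Z}=-\ip{\nu}{Z^Ta}-2R\ip{U}{Z}\le-\nu_i(z_i-a_i)+Cs\|Z\| .
\]
Since $\nu_i(z_i-b_i)\ge0$, we have $-\nu_i(z_i-a_i)\le2s|\nu_i|$. Moreover, $|\nu_i|$ is the norm of the $i$th column of $\frac12\nabla E(X)$, which is at most $C\|Z\|+Cs^2$ because $D^2E_0$ is bounded on the segment. Thus $Z$ and $\nu_i$ are $O(s)$. Now \eqref{eq:rad} gives $r_i-1=O(s^2)$. This proves (1), and (2) follows from \eqref{eq:approx}.

\emph{Step 4: symmetry.} Let $(X',\nu')$ now be the image of $(X,\nu)$ under a transposition fixing $\eps$, acting on both rows and columns. It is also a solution, and $Z=X-X'$ is thin. Hence
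\[
\tfrac13\|Z\|^2\le-\ip{\nu-\nu'}{Z^Ta}-2R\ip{U-U'}{Z}\le Cs^2\|Z\|^2,
\]
so $Z=0$. Conversely, a symmetry of $W$ preserves the positions and signs of the entries near $\pm1$. This proves (3).

By \eqref{eq:mass} and \eqref{eq:coercive}, $\HH$ is positive definite on a subspace of codimension at most one, and positive on non-zero thin matrices in its domain. The difference between a kernel vector and its image under such a transposition is a thin kernel vector, so it vanishes. This proves (4).
\end{proof}

\begin{rem}\label{rem:trap}
By (1), no critical point lies on the boundary of the aligned set. A continuous path of critical points that is aligned at one point therefore stays aligned, with the same $\eps$. If $p\ge1$ and $0<\lambda<2$, every aligned critical point has positive loss: zero loss would give $X^Ta=b$ and $\nu=0$, whence $X=I$ and $a=b$. \rend
\end{rem}

\subsection{The reduced matrix}
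Choose a unit vector $a'\perp a$ with $b=\tau a+\sqrt{1-\tau^2}\,a'$, and let $\Pi$ be the span of $a,a'$. By Proposition~\ref{prop:apriori}(3), $\nu\in\Pi$, and $X$ and $X^T$ preserve $\Pi$. Let $Y$ be the matrix of $X|\Pi$ in the basis $a,a'$.

The signs of $\eps$ divide the indices into at most two blocks. On vectors with sum zero supported in a block of size $k'\ge2$, $X$ acts as the scalar $X_{ii}-X_{ij}=1+O(s^2)+O(s/\sqrt{k'})$, where $i\neq j$ lie in the block. Hence
\begin{equation}\label{eq:Y}
\|X-Y\oplus I\|=O(s),\qquad \mathrm{sign}\det X=\mathrm{sign}\det Y .
\end{equation}

\section{The limit problem}\label{sec:model}

\subsection{Equations and stability}
In this section $a=(1,0)$, $a'=(0,1)$ and $b=(\tau,\sqrt{1-\tau^2})$, where $\tau\in[-1,1]$. Let $\mu\in[0,\infty]$. A \emph{limit solution} is a pair $Y\in M(2,2)$, $\nu\in\real^2$, with
\begin{equation}\label{eq:model}
\Phi(Y)-AI+a\nu^T=0,\qquad Y^Ta-b=\mu\nu .
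\end{equation}
It is \emph{stable} if $Q_Y(Z)+\mu^{-1}\|Z^Ta\|^2$ is positive definite. We use the earlier conventions at $\mu=0$ and $\mu=\infty$. If $\mu=\infty$, pairing with $Y-I$ as in Step 1 gives $(A-1)\|Y-I\|^2\le0$, so $Y=I$.

Let $x,y$ be the rows of $Y$, and put
\[
g=\|x\|^2,\quad m=2\|y\|^2-B,\quad n=2\ip{x}{y},\quad \zeta=A^{-1}\det Y .
\]
For $\mu<\infty$, put $\ell=1+\mu(2g-B)$. Then \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:rows}
\ell x+\mu ny=b+A\mu a,\qquad nx+my=Aa' .
\end{equation}
Taking determinants and norms, we obtain
\begin{align}
\zeta(\ell m-\mu n^2)&=\tau+A\mu,\label{eq:a}\\
n^2(g+m)&=A^2-\tfrac12m^2(m+B),\label{eq:b}\\
\ell^2g+\mu n^2(\ell+\mu\|y\|^2)&=1+A\mu(2\tau+A\mu),\label{eq:c}\\
4A^2\zeta^2&=2g(m+B)-n^2.\label{eq:d}
\end{align}
Pairing the second equation of \eqref{eq:rows} with $y$ gives, for $t=\|y\|$,
\[
\tfrac12n^2\le At+Bt^2-2t^4=t(1-t)(2t^2+2t+A).
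\]
Since $t\le\frac13+\frac34t^2$, the middle expression is at most $\frac A3+\frac18(\frac{3A}4+B)^2<\frac34$. Thus
\begin{equation}\label{eq:e}
n^2<\tfrac32,\qquad \|y\|\le1,\qquad \|y\|<1\ \text{ if } n\ne0 .
\end{equation}

For $\mu>0$, let $M=2YY^T-BI+\mu^{-1}aa^T$, and let $\theta$ now denote its least eigenvalue. For $\mu=0$, put $\theta=m$. Then $\theta$ is continuous in $(Y,\mu)$. Since $\Phi(Y)^Ta'=Aa'$, some singular value of $Y$ is at least $1$, and $M$ has a positive eigenvalue. So for $\mu<\infty$, \emph{$\theta$ has the sign of $\ell m-\mu n^2$}, which equals $\mu\det M$ when $\mu>0$.

The next two lemmas adapt ideas from the theory of trust region subproblems~\cite{MS,Mar}.

\begin{lemma}\label{lem:cert}
A limit solution with $\theta>0$ is stable. If also $\mu>0$, it is the only solution with $\theta\ge0$ for the given $(\tau,\mu)$.
\end{lemma}
\begin{proof}
The form defining stability is $\|ZY^T+YZ^T\|^2+\ip{MZ}{Z}$. When $\mu=0$, the last term is replaced by $m\|Z\|^2$. This gives the first claim. For $\mu>0$, the solutions are the critical points of
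\[
\Lambda(Y)=\|YY^T-I\|^2+A\|Y-I\|^2+\mu^{-1}\|Y^Ta-b\|^2 .
\]
If $Y$ is a solution, then for every $Y'$,
\[
\Lambda(Y')-\Lambda(Y)=\|Y'Y'^T-YY^T\|^2+\ip{M(Y'-Y)}{Y'-Y}.
\]
So $Y$ minimizes $\Lambda$ if $\theta\ge0$, and is the only minimizer if $\theta>0$.
\end{proof}

\subsection{Solutions for $\mu=0$}
For $m>-1$ and $w=1+m$, define
\[
D(m)=\frac{(m+B)(m+2)^2-2A^2}{2(1+m)}=\frac12\Big(w^2+(3-A)w+3-2A-\frac{2A^2+A-1}{w}\Big).
\]
We have $D'>0$, and $D$ maps $(-1,\infty)$ onto $\real$. It is concave on $(-1,0]$. Moreover, $D(0)=2B-A^2$ is positive, because $\pi<1+\sqrt5$. Define $m(\zeta)$ by $D(m)=4A^2\zeta^2$, and put $T(\zeta)=\zeta\,m(\zeta)$.

The function $T$ is odd, $m(0)<0$, and $T'=m+2D/D'$ is positive where $m\ge0$. On $m(0)<m<0$, the function $\log(m^2D)$ has negative second derivative and tends to $-\infty$ at both ends. So $T$ has exactly two critical points $\pm\zeta_*$, with $\zeta_*>0$, and they are non-degenerate. Put
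\[
m_*=m(\zeta_*),\qquad \tau_*=-T(\zeta_*),\qquad n_*^2=2(m_*+B)-D(m_*),\qquad \alpha_\pm=\tfrac12(1\pm\tau_*).
\]
The function $2D+mD'$ changes sign between $-0.0808$ and $-0.0807$, which locates $m_*$. We find
\begin{equation}\label{eq:num}
m_*\approx-0.08076,\quad \zeta_*\approx0.16406,\quad \tau_*\approx0.01325,\quad n_*^2\approx1.4150 .
\end{equation}

\begin{lemma}\label{lem:S}
For $\mu=0$, the limit solutions correspond bijectively to the roots $\zeta$ of $T(\zeta)=\tau$. A solution is stable iff $|\zeta|>\zeta_*$. Near any compact arc of these solutions on which $|\tau|<1$, the equations are regular with $(\zeta,\mu)$ as free variables. They determine an analytic function $\tau=T(\zeta,\mu)$, and
\[
d_\pm:=-\frac1{2\pi}\,\partial_\mu T(\pm\zeta_*,0)\quad\text{satisfy}\quad d_+\approx0.134,\quad d_-\approx0.228 .
\]
\end{lemma}
\begin{proof}
For $\mu=0$ we have $x=b$. In the positively oriented orthonormal basis starting with $b$, we have $y=(n/2,A\zeta)$ and $a'=(\sqrt{1-\tau^2},\tau)$. The remaining equations are
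\[
(m+2)n=2A\sqrt{1-\tau^2},\qquad m\zeta=\tau,\qquad \tfrac12(m+B)=\tfrac14n^2+A^2\zeta^2 .
\]
Substituting the first two in the third gives $\frac{1+m}{(m+2)^2}\big(D(m)-4A^2\zeta^2\big)=0$. As $m\ge-B>-1$ and $D'>0$, this proves the parametrization and the regularity.

The stability form is given by $mI+2xx^T+4yy^T$, acting on the second row of $Z$. This matrix has positive trace, and its determinant is
\begin{equation}\label{eq:det}
m^2+2m(1+m+B)+8A^2\zeta^2=\frac{2(1+m)}{m+2}(2D+mD').
\end{equation}
The determinant has the sign of $T'$, which proves the claim on stability.

At $\zeta=\pm\zeta_*$ we have $\partial_\zeta T=0$, so we may differentiate in $\mu$ with $m$ fixed. Equation \eqref{eq:c} gives $\partial_\mu g=-2A(1-\tau)-n^2$. Then \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:d} give
\[
\partial_\mu T=-A(1-\tau)-\zeta n^2-\frac{\tau}{2D}\Big(2(m+B)+\frac{n^2}{1+m}\Big)\big(2A(1-\tau)+n^2\big).
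\]
By \eqref{eq:num}, this is approximately $-0.844$ at $(\zeta,\tau)=(\zeta_*,-\tau_*)$ and $-1.430$ at $(-\zeta_*,\tau_*)$.
\end{proof}

\begin{lemma}\label{lem:trans}
The number $\tau_*$ is transcendental.
\end{lemma}
\begin{proof}
The monic quintic in $m$
\[
m^2\big[(m+2-t)(m+2)^2-2t^2\big]-8t^2\tau_*^2(1+m)
\]
has the double root $m_*$ when $t=\pi-2$. If $\tau_*$ were algebraic, its discriminant would be a polynomial in $t$ with algebraic coefficients and a transcendental zero, so it would vanish identically. But as $t\to0$, two roots satisfy $m\sim\pm\tau_*t$, and three satisfy $(m+2)^3\sim2(1-\tau_*^2)t^2$, one for each cube root. These five roots are distinct for small $t\ne0$.
\end{proof}

\subsection{Where orientation can change}

\begin{lemma}\label{lem:sing}
A limit solution with $\det Y=0$ exists iff $\tau=-A\mu$. It is then unique, and $Ya=0$. There is $\mu_c\in(0,1/A)$ such that, for this solution, $\theta$ has the sign of $\mu-\mu_c$.
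\end{lemma}
\begin{proof}
Let $\det Y=0$. Then $\mu<\infty$, and \eqref{eq:a} gives $\tau=-A\mu$, so $\mu\le1/A$. By \eqref{eq:rows}, the rows have the form $x=x_2a'$, $y=y_2a'$. Put $h=2x_2^2+2y_2^2-B$. The equations become
\[
hy_2=A,\qquad (1+\mu h)x_2=\sqrt{1-A^2\mu^2}.
\]
The first implies $h^2(h+B)\ge2A^2$, so $h\ge A$. What remains is
\begin{equation}\label{eq:h}
A^2\mu^2+(1+\mu h)^2\Big(\frac{h+B}2-\frac{A^2}{h^2}\Big)=1 .
\end{equation}
The left side increases from $A^2\mu^2$ to $\infty$ on $h\ge A$. So there is a unique solution, continuous in $\mu\in[0,1/A]$.

The sign of $\theta$ is that of
\[
\ell m-\mu n^2=2A^2h^{-2}-B(1+\mu h).
\]
At $\mu=0$ this equals $m(0)<0$. At $\mu=1/A$ we have $h=A$, and it equals $2-2B>0$. If it vanishes, then $\mu=(K-h^2)/h^3$ with $K=2A^2/B$, and \eqref{eq:h} reduces to
\begin{equation}\label{eq:quartic}
h^4-A^2h^2-\tfrac12K^2h+A^2K=0 .
\end{equation}
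The quartic is convex on $h\ge A$, and negative at $h=A$ since $A>B$. It has just one root there, so $\theta$ vanishes for exactly one $\mu$.
\end{proof}

The root of \eqref{eq:quartic} is $h\approx1.62528$, giving $\mu_c\approx0.09197$. We define $\alpha_c=\frac12(1+A\mu_c)$.

\subsection{Barriers}
A continuous function $\beta(Y,\mu)$ is a \emph{barrier} over a set of parameters $(\tau,\mu)$ if every limit solution with these parameters and $\beta\ge0$ is stable and has $\beta>0$. A path of solutions that starts in $\{\beta>0\}$ can then neither leave this set nor lose stability.

\begin{lemma}\label{lem:barrier}
\begin{enumerate}
\item The function $\theta$ is a barrier over $\{\tau<-A\mu_c\}$.
\item The function $\min\{\zeta,\max\{\theta,\zeta-\zeta_*\}\}$ is a barrier over $\{\tau\ge-\tau_*,\ \mu>0\}$.
\end{enumerate}
Both functions are positive at $Y=I$, $\mu=\infty$.
\end{lemma}
\begin{proof}
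At $\mu=\infty$ we have $Y=I$, $\theta=A$ and $\zeta=1/A$. So assume $\mu<\infty$.

(1) If $\theta=0$, then \eqref{eq:a} gives $\mu=-\tau/A>\mu_c$. By Lemma~\ref{lem:sing} there is also a solution with $\theta>0$, contrary to Lemma~\ref{lem:cert}. So $\theta\ge0$ implies $\theta>0$, and hence stability.

(2) Suppose $\zeta\ge0$, and that $\theta\ge0$ or $\zeta\ge\zeta_*$. If $\tau+A\mu>0$, then \eqref{eq:a} gives $\zeta>0$ and $\theta>0$, and we are done. So let $\tau+A\mu\le0$. Then $\mu\le\tau_*/A<0.0117$.

The right side of \eqref{eq:c} lies in $[1-2A\tau_*\mu,1]$. As $\ell>0$, this forces $g\le1$, and so $\ell\le1+A\mu$. By \eqref{eq:c} and \eqref{eq:e},
\[
1-g\le\mu\big[2A\tau_*+2A+A^2\mu+\tfrac32(1+(A+1)\mu)\big]\le4\mu .
\]
In particular $g>0.95$ and $\ell\ge1$.

Put $t=m-m_*$. We claim that $t\ge A\mu/\zeta_*>6.9\mu$. If $\theta\ge0$, then $m\ge0$ and $t\ge-m_*=\tau_*/\zeta_*\ge A\mu/\zeta_*$. If $\zeta\ge\zeta_*$, then \eqref{eq:a} and $\ell\ge1$ give $m\ge(\tau+A\mu)/\zeta_*\ge m_*+A\mu/\zeta_*$. This proves the claim, and it follows that $1-g\le0.6t$.

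We now compare with the solution at $\mu=0$, $\zeta=\zeta_*$. The derivative of $\frac12m^2(m+B)$ exceeds $-0.07$ on $m\ge m_*$. By \eqref{eq:b},
\[
n^2\le\frac{n_*^2(1+m_*)+0.07t}{1+m_*+0.4t}\le n_*^2 .
\]
Since $m_*+B<0.78$, we also have $2g(m+B)\ge2(m_*+B)+0.9t$. By \eqref{eq:d},
\[
4A^2\zeta^2\ge4A^2\zeta_*^2+0.9t,
\]
so $\zeta>\zeta_*$.

It remains to prove stability. Let $G=2xx^T+4yy^T$. The matrix $m_*I+G$ has positive trace. Because \eqref{eq:det} vanishes at $\zeta_*$,
\[
\det(m_*I+G)=m_*^2+2m_*(g+m+B)+8A^2\zeta^2\ge(1.8+2m_*)t>0 .
\]
Hence $mI+G\succ tI$. If $Z$ has rows $\xi,\upsilon$, the stability form equals
\[
4\ip{x}{\xi}^2+4\ip{y}{\upsilon}^2+2\big(\ip{x}{\upsilon}+\ip{y}{\xi}\big)^2+\frac\ell\mu\|\xi\|^2+2n\ip{\xi}{\upsilon}+m\|\upsilon\|^2 .
\]
This is at least $t\|\upsilon\|^2-8\|y\|\|\xi\|\|\upsilon\|+\mu^{-1}\|\xi\|^2$, which is positive for $Z\ne0$ since
\[
16\mu\|y\|^2=8\mu(m_*+B+t)\le\Big(\frac{6.24}{6.9}+0.0936\Big)t<t . \qedhere
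\]
\end{proof}

\section{Folds and the consistency equations}\label{sec:folds}

\subsection{Passing to the limit}

\begin{lemma}\label{lem:limit}
Every sequence of aligned critical points with $k\to\infty$ has a subsequence along which $(Y,\nu,\tau,\mu)$ converges to a limit solution. Along such a subsequence, for large $k$:
\begin{enumerate}
\item If the limit is stable, the critical points are non-degenerate minima.
\item If the limit has $\det Y=0$ and $\theta<0$, then $\HH$ takes a negative value.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion follows from Proposition~\ref{prop:apriori}(1,2) and compactness of $[0,\infty]$. Denote the limits of $Y,\mu$ by $\bar Y,\bar\mu$. By Lemma~\ref{lem:hess}, \eqref{eq:mass} and \eqref{eq:Y},
\[
\HH(Z)=Q_{\bar Y\oplus I}(Z^o)+A\|Z^d\|^2+2\ip{U}{Z}^2+\mu^{-1}\|Z^Ta\|^2+o(1)\|Z\|^2 .
\]

(1) There is a finite $c\ge0$, with $c\le\mu^{-1}$ for large $k$, such that $Q_{\bar Y}(Z)+c\|Z^Ta\|^2$ is positive definite on $M(2,2)$. By \eqref{eq:eig}, $Q_{\bar Y\oplus I}$ is the orthogonal sum of $Q_{\bar Y}$ and a form with eigenvalues greater than $0.6$. So $Q_{\bar Y\oplus I}(Z)+c\|Z^Ta\|^2$ is positive definite on $M(k,k)$, uniformly in $k$. Apply this to $Z^o$ and use $\|Z^da\|\le s\|Z\|$.

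(2) Let $\xi\in\Pi$ be a unit eigenvector of the limiting $M$ for $\theta$, or $\xi=a'$ if $\bar\mu=0$. Take $Z=\xi a^T-\vartheta(I-aa^T)$, with $\vartheta$ chosen so that $\ip{U}{Z}=0$. Then $\vartheta=O(s^2)$, $Z^d=O(s)$ and $Z^Ta=\ip{\xi}{a}a$. Since $\bar Ya=0$, we get $\HH(Z)\to\theta$.
\end{proof}

\begin{lemma}\label{lem:degree}
Let $k$ be large, and fix $\eps$ and $\lambda\in[0,2]$. If all aligned critical points are non-degenerate, then there is one more of index $0$ than of index $1$, and there are no others.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:trap}, the Brouwer degree of $\nabla\FF_\lambda$ on the aligned set is independent of $\lambda\in(0,2]$. At $\lambda=2$ the only zero is $V_\eps$, a non-degenerate minimum by Lemma~\ref{lem:limit}. So the degree is $1$, and Proposition~\ref{prop:apriori}(4) gives the result for $\lambda>0$. The aligned solutions $(X,\nu,\lambda)$ form a compact set, so the case $\lambda=0$ follows from Lemma~\ref{lem:desing}.
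\end{proof}

\subsection{The bifurcation diagram}

\begin{thm}\label{thm:diagram}
There exists $\mu_1>0$ such that the following holds for large $k$ and $0\le\mu\le\mu_1$, and so for $0\le\lambda\le2-2/(\pi\mu_1k)$. There are real numbers $p_-(k,\lambda)<p_+(k,\lambda)$, continuous and strictly increasing in $\lambda$, such that the aligned critical points with sign pattern $\eps$ are exactly
\begin{enumerate}
\item one positive non-degenerate minimum, if $p<p_+$;
\item one negative non-degenerate minimum, if $p>p_-$;
\item one non-degenerate saddle of index $1$, if $p_-<p<p_+$;
\item one fold point, where the saddle meets a minimum, if $p=p_-$ or $p=p_+$.
\end{enumerate}
There are constants $c_\pm,c'_\pm$ such that, uniformly on compact subsets of $0\le\lambda<2$,
\begin{equation}\label{eq:ppm}
p_\pm(k,\lambda)=\alpha_\pm k+c_\pm\sqrt k+c'_\pm+d_\pm\frac{\lambda}{2-\lambda}+O(k^{-1/2}).
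\end{equation}
\end{thm}
\begin{proof}
If $|\tau|\ge\frac12$ and $\mu=0$, the limit solution is unique and stable, and $\zeta$ has the sign of $\tau$. For small $\mu_1$ and large $k$, Lemmas~\ref{lem:limit} and~\ref{lem:degree} give exactly one critical point. It is a non-degenerate minimum of that orientation.

Suppose $|\tau|\le\frac12$. We show that the equations on the fixed point space are analytic in $s$, as is done for $p=1,k-1,k$ in~\cite[\S 8]{AF1}. The two blocks of indices have sizes $\alpha_1k$ and $\alpha_2k$, where $\alpha_1=(1-\tau)/2$ and $\alpha_2=(1+\tau)/2$. Their normalized indicator vectors are proportional to $b-a$ and $b+a$, and we use them as a basis of $\Pi$. For $i$ in block $\iota$ and $j\ne i$ in block $\jmath$, write
\[
X_{ij}=s^2\frac{(\widetilde Y-I)_{\iota\jmath}}{\sqrt{\alpha_\iota\alpha_\jmath}},\qquad r_i=1+s^2\rho_\iota,\qquad R=s^2\rho_0 .
\]
By Proposition~\ref{prop:apriori}, every aligned critical point has this form, with $\widetilde Y$ and $\rho=(\rho_0,\rho_1,\rho_2)$ bounded. The matrix of $X|\Pi$ in this basis is $\widetilde Y+O(s^2)$. Treat $s$ and $\tau$ as real variables. Then $X_{ii}=1+O(s^2)$, and
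\[
\varrho_{ij}=s^2\frac{(\widetilde Y\widetilde Y^T-I)_{\iota\jmath}}{\sqrt{\alpha_\iota\alpha_\jmath}}+O(s^4),\qquad
1-u_{ii}^2=\frac{s^2}{\alpha_\iota}\sum_\jmath(\widetilde Y-I)_{\iota\jmath}^2+O(s^4),
\]
with analytic remainders.

The last sum does not vanish at a limit solution with $\mu=0$. Otherwise $Y^T$ would fix $b+a$ or $b-a$. Since $Y^Ta=b$, the component of $y$ orthogonal to $b$ would then have length $1$. This contradicts \eqref{eq:e}, as $n\ne0$ for $|\tau|<1$. Hence near these solutions $\sqrt{1-u_{ii}^2}$ and $\arccos u_{ii}$ are each $s$ times an analytic function.

The first equation of \eqref{eq:sys} is equivalent to the vanishing of its off-diagonal entries and of its components along the $u^i$. By \eqref{eq:kernel}, each of these is $s^2$ times an analytic function. Divide by $s^2$ and put $s=0$. The off-diagonal entries give $\Phi(\widetilde Y)-AI+a\nu^T=0$. The components along the $u^i$, and the definition of $R$, give
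\[
2\rho_0+A\rho_\iota=\psi_\iota(\widetilde Y,\nu,\tau)\quad(\iota=1,2),\qquad \alpha_1\rho_1+\alpha_2\rho_2=0,
\]
with $\psi_\iota$ analytic. This linear system for $\rho$ is non-singular, so the implicit function theorem eliminates $\rho$. We are left with an analytic system in $(\widetilde Y,\nu,\tau,\mu,s)$ that equals \eqref{eq:model} at $s=0$.

Put $\zeta=A^{-1}\det\widetilde Y$. By Lemmas~\ref{lem:S} and~\ref{lem:limit}, for small $\mu$ and $s$ the aligned critical points correspond to the roots of an equation $\tau=T(\zeta,\mu,s)$. Here $T$ is analytic and $T(\zeta,\mu,0)=T(\zeta,\mu)$. A simple root is non-degenerate in the fixed point space, and so in $M(k,k)$ by Proposition~\ref{prop:apriori}(4).

The function $T(\cdot,\mu,s)$ has exactly two critical points. They are non-degenerate and lie near $\pm\zeta_*$. The critical values $\tau_\pm(\mu,s)$ are analytic, with
\[
\tau_\pm(0,0)=\mp\tau_*,\qquad \partial_\mu\tau_\pm(0,0)=-2\pi d_\pm<0 .
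\]
Set $p_\pm=\frac k2(1-\tau_\pm)$. These increase with $\lambda$ when $\mu_1$ is small, and Taylor expansion gives \eqref{eq:ppm}. There are three simple roots if $p_-<p<p_+$, a simple root and a fold if $p=p_\pm$, and one simple root otherwise.

By Lemma~\ref{lem:degree}, a sole root is a minimum, and its orientation is the sign of $\tau$. Three roots give two minima and a saddle. If $|\tau|\le\tau_*/2$, the outer roots are close to stable limit solutions, so they are the minima, and their orientations are opposite. If $\tau<-\tau_*/2$, the least root is a negative minimum for the same reason, and any other roots are positive and bounded away from zero. The case $\tau>\tau_*/2$ is the same with signs exchanged.
\end{proof}

\subsection{Paths that do not join $\lambda=0$ to $\lambda=1$}
The conjecture of~\cite[\S 6.1]{AF1} concerns critical points of $\FF_1$ whose isotropy is conjugate to a subgroup of $\Delta S_k$. It asserts that each is the end point of an analytic path of critical points of $\FF_\lambda$, $0\le\lambda\le1$.

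\begin{thm}\label{thm:conj}
There are sets of integers $\mathcal K_\pm$, of natural density $d_\pm$, with the following properties.
\begin{enumerate}
\item For $k\in\mathcal K_+$, $\FF_1$ has a non-degenerate spurious minimum with isotropy $\Delta(S_p\times S_{k-p})$ that lies on no continuous path of critical points of $\FF_\lambda$, $0<\lambda\le1$.
\item For $k\in\mathcal K_-$, the consistency equations have a non-degenerate solution with isotropy of this form that lies on no continuous path of critical points of $\FF_\lambda$, $0\le\lambda\le1$.
\end{enumerate}
In both cases the branch folds, within its fixed point space, at some $\lambda\in(0,1)$.
\end{thm}
\begin{proof}
Let $\mathcal K_\pm$ consist of the large $k$ for which the open interval $(p_\pm(k,0),p_\pm(k,1))$ contains an integer $p$. By \eqref{eq:ppm}, the length of this interval tends to $d_\pm<1$, and
\[
p_\pm(k+1,0)-p_\pm(k,0)\to\alpha_\pm .
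\]
The limit is irrational by Lemma~\ref{lem:trans}. A real sequence whose successive differences tend to an irrational number is uniformly distributed modulo $1$~\cite[Chap.~1, Theorem 3.3]{KN}. So $\mathcal K_\pm$ has density $d_\pm$.

For these $p$ and all $\lambda\le1$, we have $\tau\to\mp\tau_*$ and $\mu\to0$ as $k\to\infty$. By \eqref{eq:a} and Lemma~\ref{lem:limit}, no aligned critical point is then a singular matrix. By Remark~\ref{rem:trap}, orientation is constant along paths.

For $k\in\mathcal K_+$, there is a positive minimum at $\lambda=1$, but for small $\lambda$ the only aligned critical point is negative. For $k\in\mathcal K_-$, there is a negative minimum at $\lambda=0$, but at $\lambda=1$ the only aligned critical point is positive. The folds occur where $p_\pm(k,\lambda)=p$.
\end{proof}

\section{Paths past ReLU}\label{sec:past}

\begin{thm}\label{thm:main}
Given $\gamma>0$, there exists $k_0$ such that the following holds for $k\ge k_0$. Let $W$ be an aligned local minimum of $\FF_1$, with sign pattern $\eps$ and $p$ reversed neurons.
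\begin{enumerate}
\item If $W$ is positive, or if $p\ge(\alpha_c+\gamma)k$, there is a $C^1$ path $W(\lambda)$, $1\le\lambda\le2$, of non-degenerate local minima of $\FF_\lambda$ with $W(1)=W$ and $W(2)=V_\eps$.
\item If $W$ is negative and $p\le(\alpha_c-\gamma)k$, there is no continuous path $W(\lambda)$, $1\le\lambda\le2$, of local minima of $\FF_\lambda$ with $W(1)=W$.
\end{enumerate}
\end{thm}
\begin{proof}
A local minimum that is an isolated critical point is strict, and so persists under small changes of $\lambda$ in either direction. A fold point does not persist. Hence $W$ is one of the non-degenerate minima of Theorem~\ref{thm:diagram}.

(1) Let $\beta$ be one of the barriers of Lemma~\ref{lem:barrier}, and let $\mathcal P$ be a compact subset of its parameter set. Suppose $k$ is large and $(\tau,\mu)$ is close to $\mathcal P$. Then every aligned critical point with $\beta(Y,\mu)\ge0$ has $\beta>0$ and is a non-degenerate minimum, since a sequence of exceptions would contradict Lemma~\ref{lem:limit}.

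Start from $V_\eps$ at $\lambda=2$, where $\beta>0$, and decrease $\lambda$. The branch continues locally by Lemma~\ref{lem:desing}. Its accumulation points are aligned and have $\beta\ge0$, so they are again non-degenerate minima with $\beta>0$. Thus the branch continues for as long as $(\tau,\mu)$ stays close to $\mathcal P$.

If $p\ge(\alpha_c+\gamma)k$, use the first barrier and $\mathcal P=[-1,-A\mu_c-2\gamma]\times[0,\infty]$. The branch reaches $\lambda=0$. It passes through $W$, which is the only aligned critical point with this sign pattern at $\lambda=1$.

If $W$ is positive, then $p<p_+(k,1)$, so $\tau\ge-\tau_*-O(s)$. Use the second barrier and $\mathcal P=[-\tau_*,1]\times[\mu_1,\infty]$. The branch reaches $\mu=\mu_1$ at a positive minimum. Since $p_+$ increases with $\lambda$, Theorem~\ref{thm:diagram} provides a unique positive non-degenerate minimum at every parameter between this one and $\lambda=1$. By Lemma~\ref{lem:desing}, these minima form a $C^1$ path, and it ends at $W$.

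(2) Such a path would stay aligned, and would end at $V_\eps$ by Proposition~\ref{prop:apriori}(1). As $V_\eps$ is positive, the path would contain a local minimum with $\det Y=0$. Suppose this happens for arbitrarily large $k$. A subsequence converges to a limit solution with $\det Y=0$ and $\tau\ge-A\mu_c+2\gamma$. By Lemma~\ref{lem:sing}, the limit has $\mu<\mu_c$, and so $\theta<0$. This contradicts Lemma~\ref{lem:limit}(2).
\end{proof}

\begin{cor}\label{cor:types}
For large $k$, each spurious minimum of type A, I or II lies on a $C^1$ path of non-degenerate minima defined for all $\lambda\in[0,2]$. The paths end, respectively, at the global minima
\[
-I,\qquad \mathrm{diag}(-1,\ldots,-1,1),\qquad \mathrm{diag}(1,\ldots,1,-1)
\]
of $\FF_2$.
\end{cor}
\begin{proof}
The series in~\cite[\S 8]{AF1} show that these points are aligned, with $p=k$, $k-1$ and $1$. Apply Theorems~\ref{thm:diagram} and~\ref{thm:main}.
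\end{proof}

\begin{cor}\label{cor:half}
The ReLU loss has $(2+o(1))2^k$ aligned local minima. The proportion of them that can be continued through local minima to $\lambda=2$ tends to $\frac12$.
\end{cor}
\begin{proof}
Since $\alpha_-<\frac12<\alpha_+<\alpha_c$, all but $o(2^k)$ sign patterns satisfy $p_-<p<p_+$. Each of these carries two minima, and exactly one continues. Every other pattern carries one minimum.
\end{proof}

\begin{rem}
The reduction can be checked against~\cite{AF1}. For type A, the limit solution is $Y=\mathrm{diag}(-1,1)$, $\nu=-2Ab$. By \eqref{eq:sys}, the column sums of $W$ at $\lambda=1$ are $1+(\frac4\pi-2)k^{-1}+o(k^{-1})$. This agrees with the coefficient $e_4=\frac4\pi-2$ in~\cite[\S 8.3]{AF1}. \rend
\end{rem}

\section{Discussion}

\subsection{Consequences for machine learning}
By \eqref{eq:penalty}, the signs of the neurons enter the loss only through their sum. When that term is switched off, all $2^k$ sign patterns fit the target exactly. When it is switched on, a wrong pattern survives as a spurious minimum, because moving each neuron by $O(k^{-1/2})$ is enough to correct the sum. This accounts for types A, I and II, and for half of all aligned minima. The other half appear only once the linear part of the activation is strong enough.

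The whole range from the linear network to ReLU corresponds to $0\le\mu\le1/(\pi k)$. Over this range the number of aligned minima changes for at most two values of $p$. So a leak with positive slope removes almost none of them.

\subsection{Consequences for bifurcation theory}
The shape of the diagram depends on the inequalities $3<\pi<1+\sqrt5$. The first is what lets type A pass through a singular matrix without losing stability. The second produces two minima for balanced sign patterns, and with them the folds. These folds lie at $p\approx k/2$, so they cannot be seen in families with $p$ or $k-p$ fixed.

Two questions are left open. We expect that the two fold curves of the limit problem meet in a single cusp at $(\tau,\mu)=(-A\mu_c,\mu_c)$, but we have followed them only near $\mu=0$. We also do not know the least $k$ for which the path conjecture fails.

\end{document}
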